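# Dropout at Arbitrary Depth: A Sharp Width Threshold for the Bayesian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Bayesian reading of dropout has a sharp limit when depth is unrestricted. Gal and Ghahramani identify the dropout objective with a log evidence lower bound after discarding an additive constant. We find, up to a factor $N^{o(1)}$, the smallest constant for which *any* Bayesian model supports such a bound. We treat two-class ReLU networks with real weights, fixed retention probability $p$, and width $K\sim\alpha\log N/\log\frac1{1-p}$, on $N$ generic grid inputs of slowly growing dimension. The constant is $N^{2\alpha+o(1)}$ for $\alpha\le1/2$. For $\alpha>1/2$ it is $(1-o(1))N\log2$, the trivial value, and optimising the objective memorises random labels.

The main tool is a dropout network of width $K$ that computes with an exact real number through $(1-p)^{-(1-\varepsilon)K}$ layers, for any fixed $\varepsilon>0$ and large $K$. No network can improve this exponent.

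## 1 Introduction

Dropout is a standard defence against over-fitting (Srivastava et al., 2014), and one of its best known explanations is Bayesian. Gal and Ghahramani (2015) derive its objective, for networks of any depth, as an approximation to the log evidence lower bound of a deep Gaussian process. An objective that bounds a log evidence from below cannot score well on every labelling, because the evidence sums to one.

However, the derivation discards a constant, and this protection depends on the constant being small. It diverges in the limit that gives actual dropout. Hron et al. (2018) made that limit precise, and observed that the limiting objective is not bounded by the log evidence. This leaves open whether another prior or another derivation would give a small constant.

Depth makes the question difficult. Without dropout, ReLU networks of constant width and depth about $\sqrt N$ can memorise $N$ well separated points (Vardi et al., 2022). With dropout, a layer of $K$ units is erased with probability $(1-p)^K$, so no signal crosses many more than $(1-p)^{-K}$ layers (see Devlin and Sanders, 2025). Random networks lose the signal much sooner (Schoenholz et al., 2017). Constructions of accurate dropout networks suppress the noise by averaging many copies (Foong et al., 2020; Manita et al., 2022; Yao, 2026). But an average of $K$ copies has relative error of order $K^{-1/2}$, and it fails in the rare layers where nearly every unit is dropped.

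Here we show that, on the exponential scale, the erasure of a whole layer is the only obstacle to depth. For two-class ReLU networks of logarithmic width on generic inputs, this determines the best possible constant over all depths:
$$
\min\{N,\ (1-p)^{-2K}\}\cdot N^{o(1)}.
$$
The lower bound holds for every prior, likelihood and approximating distribution. It also locates the width at which dropout stops preventing the memorisation of noise:
$$
K=(1+o(1))\,\frac{\log N}{2\log\frac1{1-p}}.
$$
To our knowledge neither this threshold nor the attainability of the erasure exponent was known.

We first review the objective and define the constant. We then derive the main result, give two extensions, and discuss their scope. The technical propositions and the network construction are proved in the appendices.

## 2 Background

Bold letters denote vectors and matrices, logarithms are natural unless marked, and $\bar p=1-p$. The data are inputs $\mathbf x_1,\dots,\mathbf x_N\in[0,1]^Q$, forming the rows of $\mathbf X$, and labels $\mathbf c\in\{-1,+1\}^N$.

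### 2.1 Dropout

A dropout network of width $K$ and depth $L$ computes
$$
\mathbf h_1=\sigma\big((\mathbf z_1\circ\mathbf x)\mathbf M_1+\mathbf m_1\big),\qquad
\mathbf h_i=\sigma\big(K^{-1/2}(\mathbf z_i\circ\mathbf h_{i-1})\mathbf M_i+\mathbf m_i\big)\quad(2\le i\le L).
$$
Its two logits $K^{-1/2}(\mathbf z_{L+1}\circ\mathbf h_L)\mathbf M_{L+1}$ are passed through a softmax. The masks $\mathbf z_i$ have independent Bernoulli$(p)$ entries, with $0<p<1$. We write $\theta$ for the parameters and $W$ for their number.

Let $\ell(\omega)$ be the log likelihood of the labels under a network with parameters $\omega$ and no masks. Let $\omega_{\mathbf z}$ be $\theta$ with the dropped rows set to zero. For a prior length-scale $l>0$, the objective is
$$
\mathcal L(\theta;\mathbf c)=\mathbb E_{\mathbf z}\,\ell(\omega_{\mathbf z})-\frac{l^2}2\Big(p\sum_i\|\mathbf M_i\|^2+\sum_i\|\mathbf m_i\|^2\Big)
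=\mathbb E_{\mathbf z}\Big[\ell(\omega_{\mathbf z})-\frac{l^2}2\|\omega_{\mathbf z}\|^2\Big].\tag{1}
$$
For $l=1$ this is $N$ times the expected classification objective of Gal and Ghahramani (2015, section 4.1). Drawing separate masks for each data point gives the same expectation. We call $-\frac1N\mathbb E_{\mathbf z}\ell(\omega_{\mathbf z})$ the *training loss*.

### 2.2 Gaussian Processes

The Bayesian model behind (1) is a deep Gaussian process with finite rank covariance functions, integrated over their parameters. Equivalently, it is the unmasked network with a Gaussian prior. Its evidence is
$$
p_L(\mathbf c\mid\mathbf X)=\int e^{\ell(\omega)}\,\mathcal N(\omega;0,l^{-2}\mathbf I)\,d\omega .
$$

### 2.3 Variational Inference

Suppose that $\mathcal L-C$ is a log evidence lower bound for some model, where $C$ depends on neither $\theta$ nor the labels. Then there is a probability distribution $P$ on labellings, possibly depending on $\mathbf X$, such that
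$$
\mathcal L(\theta;\mathbf c)-C\le\log P(\mathbf c)\qquad\text{for all }\theta,\mathbf c.\tag{2}
$$
Exponentiating and summing shows that the smallest $C$ for which such a $P$ exists is
$$
C_L=\log\sum_{\mathbf c}\exp\ \sup_{\theta\text{ of depth }L}\mathcal L(\theta;\mathbf c).\tag{3}
$$
This is a penalised version of Shtarkov's sum (Shtarkov, 1987; Grünwald, 2007). We write $C_\infty$ when the supremum also ranges over depths.

These constants lie in $[0,N\log2]$. The upper value carries no information, since every non-positive objective satisfies (2) with $C=N\log2$ and uniform $P$. A smaller value limits over-fitting. If the labels are fair coin flips, Markov's inequality gives
$$
\sup_\theta\mathcal L(\theta;\mathbf c)\le-N\log2+C_\infty+\log N\quad\text{with probability at least }1-1/N.\tag{4}
$$

## 3 The Smallest Constant in the Approximation

We let $N\to\infty$, and call the inputs *generic* if:

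- $Q\to\infty$ and $Q=N^{o(1)}$;
- all entries of $\mathbf X$ lie in $\{1/U,2/U,\dots,1\}$ for an integer $U\le N^{O(1)}$;
- no column of $\mathbf X$ repeats an entry.

For example, independent uniform entries with $U=N^3$ satisfy the last condition with probability tending to one.

**Theorem 1.** *Fix $p\in(0,1)$ and $l,\alpha>0$. Let $\sigma$ be the ReLU, let the inputs be generic, and let $K=(\alpha+o(1))\log N/\log(1/\bar p)$.*

*(a) If $L=N^{\beta+o(1)}$ with $0<\beta<\min(\alpha,1)$, then $C_L=N^{\min(2\beta,1)+o(1)}$. If also $\beta>1/2$, then $\sup_\theta\mathcal L(\theta;\mathbf c)\ge-o(N)$ at depth $L$, uniformly in $\mathbf c$.*

*(b) If $L=N^{\beta+o(1)}$ with $\beta>\min(\alpha,1)$, then $C_L=O(\log N)$.*

*(c) If $\alpha\le1/2$ then $C_\infty=N^{2\alpha+o(1)}$. If $\alpha>1/2$ then $C_\infty=(1-o(1))N\log2$.*

The rest of this section derives the theorem.

### 3.1 Bounding the Constant from Above

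The deep Gaussian process satisfies (2) with $C=O(WL\log(NW))$ (proposition 1 in the appendix). Since $W=LN^{o(1)}$ and $C_L\le N\log 2$, this gives the upper bound in (a).

Beyond depth $L_0=\bar p^{-K}\log N=N^{\alpha+o(1)}$, some layer is almost always erased. Beyond depth $8N/l^2$, weight decay forces the network to be nearly constant. Proposition 2 quantifies both effects and gives (b). Its first bound is uniform over $L\ge L_0$, so
$$
e^{C_\infty}\le\sum_{L<L_0}e^{C_L}+2(N+1).
$$
Hence $C_\infty\le N^{2\alpha+o(1)}$. The lower bounds in (c) follow from (a) by taking $\beta$ close to $\min(\alpha,1)$. It remains to prove the lower bounds in (a).

### 3.2 Computing Through Dropout

Put $\Lambda=2^{K^2}$. A *program* of length $S$ is a sequence of maps $f_1,\dots,f_S$ on the real line. Each $f_t$ has a threshold $\xi_t$ and is affine on either side of it, with slopes in $[1/\Lambda,\Lambda]$. A run $v_t=f_t(v_{t-1})$ is *admissible* if
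$$
|v_t|\le\Lambda\ \ (0\le t\le S),\qquad|v_{t-1}-\xi_t|\ge1/\Lambda\ \ (1\le t\le S),\qquad|v_S|\ge1/\Lambda.
$$
A run may depend on arbitrarily distant digits of $v_0$ and of the offsets in the maps. Small errors are therefore not harmless.

**Theorem 2.** *For $p\in(0,1)$ and $\varepsilon\in(0,1/2)$ there are $C_0,c>0$ with the following property. Take $K\ge C_0$, a program of length $S\ge1$, a vector $\mathbf a\in[-\Lambda,\Lambda]^Q$, and $L\ge K^{C_0}S$. Then there is a ReLU dropout network of width $K$ and depth $L$, with scalar output $r$, such that:*

1. *its weights, with the factors $K^{-1/2}$ absorbed, and its biases are at most $C_0$ in absolute value;*
2. *$|r|\le2/p$ for all inputs and masks;*
3. *conditionally on any masked input for which the run from $v_0=\mathbf a^T(\mathbf z_1\circ\mathbf x)$ is admissible,*
$$
\Pr\big(|r-\operatorname{sign}v_S|>\varepsilon\big)\le L\,\bar p^{\,(1-\varepsilon)K}+e^{-cK}.
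$$

The depth exponent is optimal. In any network of width $K$, two inputs given the same masks produce the same output with probability at least $1-(1-\bar p^K)^L$.

The proof is in appendix D. Nearly all units are spent on a constant number of memory cells. Each unit of a cell sums the cell's survivors from the previous layer. This multiplies the stored number by a random integer, which we arrange to be recoverable from the result. A single survivor then preserves the number exactly.

The remaining $\varepsilon K$ units form a processor. It undoes these multiplications, applies a step of the program, and rewrites the cells. The processor crashes far more often than a layer is erased, but it almost never produces a wrong value, and it restarts itself from memory. Losing the computation requires either many crashes or the erasure of almost every cell within a short time.

### 3.3 Memorising the Labels

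Let $0<\beta<\min(\alpha,1)$, and fix $\varepsilon\in(0,1/2)$ with $\beta<(1-\varepsilon)\alpha$. The failure probability in theorem 2 is then $o(1)$. We give the classes $+1$ and $-1$ the logits $\lambda r$ and $0$, with $0\le\lambda\le K$. The weight decay in (1) is at most $N^{\beta+o(1)}$.

We use the first $Q_0$ input coordinates, where $1\le Q_0\le\log\log N$. The masked input defines an integer *key*
$$
v_0=\sum_{i\le Q_0}(U+1)^{i-1}\,Uz_{1,i}\,x_i\in[0,V],\qquad V=(U+1)^{Q_0}.
$$
We reduce keys modulo a random prime, as in Karp and Rabin (1987). Put $M_0=\lfloor(L/K^{C_0+1})^2\rfloor=N^{2\beta+o(1)}$, and draw $M$ uniformly from the primes in $[M_0,2M_0]$. There are $\Omega(M_0/\log M_0)$ such primes, and the difference of two distinct keys has at most $\log_2V$ prime factors. So
$$
\Pr(\text{two given distinct keys agree modulo }M)\le N^{-2\beta+o(1)}.\tag{5}
$$
For any table of signs $t_0,\dots,t_{M-1}$, proposition 3 gives a program of length $O(\sqrt M+\log V)$ whose output has sign $t_{v_0\bmod M}$. For large $N$ this length is at most $L/K^{C_0}$. The runs are admissible because $\log(VM)=o(K^2)$. Theorem 2 therefore applies.

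Suppose now that $\beta>1/2$, and take $Q_0=\min(Q,\lfloor\log\log N\rfloor)$. Unless all $Q_0$ coordinates are dropped, the key identifies its data point. There are at most $N2^{Q_0}=N^{1+o(1)}$ keys. By (5), we can fix $M$ so that the key of a uniformly chosen data point under a random mask collides with another key with probability $o(1)$.

Given $\mathbf c$, enter the label of each non-zero, non-colliding key into the table. Then $c_nr\ge1/2$ except with probability at most $\delta_N=o(1)$, averaged over $n$, where $\delta_N$ does not depend on $\mathbf c$. The training loss is at most
$$
\log(1+e^{-\lambda/2})+\delta_N(1+2\lambda/p).
$$
This tends to zero if $\lambda\to\infty$ slowly enough. The weight decay is $o(N)$, so $\sup_\theta\mathcal L\ge-o(N)$ for every labelling. By (3), $C_L=(1-o(1))N\log2$.

### 3.4 Evaluating the Constant at Smaller Depths

For $\beta\le1/2$ we store majorities instead of individual labels. Take $Q_0=1$, and let $N_j$ count the points with $Ux_{n1}\equiv j\pmod M$. By (5) we can fix $M$ so that $\sum_jN_j^2\le N^{2-2\beta+o(1)}$. Hölder's inequality gives
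$$
\sum_j\sqrt{N_j}\ \ge\ N^{3/2}\Big(\sum_jN_j^2\Big)^{-1/2}\ \ge\ N^{1/2+\beta-o(1)}.
$$

Draw the labels uniformly. Let $\Sigma_j$ be the sum of the labels in class $j$, and let $t_j$ be its sign, with ties broken by independent fair coins. Comparing second and fourth moments gives $\mathbb E|\Sigma_j|\ge\sqrt{N_j/3}$. By symmetry and the independence of the classes, a point $n$ in class $j$ satisfies
$$
\mathbb E[c_n\mid t_0,\dots,t_{M-1}]=t_j\,\mathbb E|\Sigma_j|/N_j.
$$

The network depends on the labels only through the table. When the first input coordinate is retained, the mean of $t_jr(\mathbf x_n)$ over the other masks is at least $1/4$ for large $N$. When it is dropped, the mean of $r$ does not depend on $n$, and we use $\mathbb E|\sum_nc_n|\le\sqrt N$. Thus
$$
\mathbb E\sum_nc_nr(\mathbf x_n)\ \ge\ D:=\frac p4\sum_j\sqrt{N_j/3}-\frac2p\sqrt N\ \ge\ N^{1/2+\beta-o(1)}.
$$
Use $\log(1+e^{-x})\le\log2-x/2+x^2/8$ and choose $\lambda=p^2D/(2N)\le1$. Jensen's inequality in (3) yields
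$$
C_L\ \ge\ N\log2+\mathbb E_{\mathbf c}\sup_\theta\mathcal L\ \ge\ \frac{p^2D^2}{8N}-N^{\beta+o(1)}\ \ge\ N^{2\beta-o(1)}.
$$
This completes the proof of theorem 1.

## 4 Extensions

We keep the assumptions of theorem 1, leave the depth free, and take the labels to be fair coin flips.

### 4.1 The Training Loss at the Optimum

Consider any network whose objective is within $o(N)$ of the supremum. Its training loss tends in probability to $\log2$ if $\alpha<1/2$, and to $0$ if $\alpha>1/2$.

The second claim follows from theorem 1(a). For the first, write the objective as $\bar\ell-l^2\Omega$, where $\bar\ell=\mathbb E_{\mathbf z}\ell(\omega_{\mathbf z})$. Comparison with the zero network gives
$$
\bar\ell-l^2\Omega\ge-N\log2-o(N).
$$
Theorem 1(c) and (4), applied with length-scale $l/2$, give
$$
\bar\ell-l^2\Omega/4\le-N\log2+o(N)
$$
with probability tending to one. Hence $\Omega=o(N)$ and $\bar\ell=-N\log2+o(N)$.

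### 4.2 Weights with Few Digits

The factor $2$ in the threshold comes from storing many labels in one bias. Suppose instead that all parameters, with $K^{-1/2}$ absorbed, are ratios of integers of size at most $2^{K^7}$, and omit weight decay. Then the least training loss tends in probability to $\log2$ if $\alpha<1$, and to $0$ if $\alpha>1$.

For $\alpha<1$, there are at most $\exp(N^{\alpha+o(1)})$ such networks of depth below $L_0$. Each has $\sum_{\mathbf c}e^{\bar\ell}\le1$ by Jensen's inequality. Proposition 2(i) covers all deeper networks. The analogue of $C_\infty$ is therefore $o(N)$, and (4) applies.

For $\alpha>1$, repeat section 3.3 with $M_0=\lceil N^{1+\zeta}\rceil$ and $L=\lceil N^{1+2\zeta}\rceil$, where $0<2\zeta<\alpha-1$. After reducing the key modulo $M$, scan the table. For $j=M-1,\dots,0$, replace $v$ by $v-j-3+t_j$ if $v>j-1/2$. Finally add $3$. All constants in appendix D are then ratios of integers with $O(K^6)$ digits, provided we choose $\lambda/p$ to be an integer.

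## 5 Insights

Gal and Ghahramani (2015) smooth the dropout distribution with Gaussian noise of a small fixed scale $\varsigma$. They discard a constant of order $W\log(1/\varsigma)$, and then treat the noise as zero. For $0<\beta<\min(\alpha,1)$, theorem 1 gives
$$
C_L/W=N^{\min(\beta,1-\beta)+o(1)}.
$$
So no fixed cost per weight makes the noiseless objective a lower bound at every depth, under any model. Their choice of model, on the other hand, is essentially optimal. For $\beta<\alpha$ and $0<\beta\le1/2$, the deep Gaussian process attains the best constant up to a factor $N^{o(1)}$.

Below the threshold, dropout does prevent the memorisation of noise at every depth. The proof uses only one effect of the masks, namely that they limit the usable depth by erasing whole layers. The matching lower bound shows that no other effect can improve the worst-case exponent.

These results concern global optima in exact arithmetic. The constants in the construction are large, and we do not claim that gradient descent finds such networks. Theorem 1 also needs real weights: with $b$-bit weights, counting gives $C_L\le Wb\log2$.

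## 6 Conclusions

We have found how small the constant in dropout's Bayesian approximation can be made, for two-class ReLU networks of logarithmic width on generic inputs. Over all depths it grows as $(1-p)^{-2K}$, up to a factor $N^{o(1)}$, until it reaches the trivial value. The upper bounds also hold for TanH networks. Whether those networks attain the same exponent is open, as is the width of the transition window.

## A Evidence of the Deep Gaussian Process

**Proposition 1.** *Let $\sigma$ be 1-Lipschitz with $\sigma(0)=0$, and put $B=3NW(l+1/l)^2$. For every $\theta$ of depth $L$ and every $\mathbf c$,*
$$
\mathcal L(\theta;\mathbf c)\le\log p_L(\mathbf c\mid\mathbf X)+W(L+4)\log B.
$$

*Proof.* Let $\omega^*$ maximise $G(\omega)=\ell(\omega)-l^2\|\omega\|^2/2$. By (1), $\mathcal L\le G(\omega^*)$. Since $G(0)=-N\log2$ and $\ell\le0$, we have $\|\omega^*\|^2\le2N/l^2$.

Put $\varsigma=B^{-(L+3)}$. On the cube $\omega^*+[-\varsigma,\varsigma]^W$, every parameter is at most $B/W$ in absolute value. By induction on $i$, the outputs of layer $i$ are bounded by $B^i$, and differ from their values at $\omega^*$ by at most $i\varsigma B^i$. The log softmax is 2-Lipschitz in the maximum norm. On the cube we therefore have
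$$
|G(\omega)-G(\omega^*)|\le2N(L+1)\varsigma B^{L+1}+l^2B\varsigma\le1.
$$
Integrating over the cube gives
$$
p_L(\mathbf c\mid\mathbf X)\ge\big(2\varsigma l/\sqrt{2\pi}\big)^We^{G(\omega^*)-1}\ge B^{-W(L+4)}e^{G(\omega^*)}.\qquad\square
$$

## B Very Deep Networks

Let $H(\mathbf c)$ be the binary entropy of the fraction of positive labels. A predictor that ignores its input has log likelihood at most $-NH(\mathbf c)$. The entropy bound on binomial coefficients gives $\sum_{\mathbf c}e^{-NH(\mathbf c)}\le N+1$.

**Proposition 2.** *(i) If $L\ge\bar p^{-K}\log N$, then for any non-linearity,*
$$
\mathcal L\le\mathbb E_{\mathbf z}\ell(\omega_{\mathbf z})\le-NH(\mathbf c)+\log2.
$$
*(ii) If $L\ge8N/l^2$ and $\sigma$ is as in proposition 1, then $\mathcal L\le-NH(\mathbf c)+N\sqrt Q\,2^{-L}$.*

*Proof.* (i) Except with probability $(1-\bar p^K)^L\le1/N$, one of $\mathbf z_2,\dots,\mathbf z_{L+1}$ is zero. The network $\omega_{\mathbf z}$ then ignores its input. Since $\ell\le0$ always, its expectation is at most $-(N-1)H(\mathbf c)$.

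(ii) Take $\omega^*$ as above. Its logits are Lipschitz in the input, with constant at most the product of the Frobenius norms of its weight matrices. By the AM–GM inequality this product is at most $(\|\omega^*\|^2/(L+1))^{(L+1)/2}\le2^{-L-1}$. Replacing all logits by those at $\mathbf x_1$ thus changes $\ell(\omega^*)$ by at most $N\sqrt Q\,2^{-L}$. Finally, $\mathcal L\le\ell(\omega^*)$. $\square$

## C Table Look-up

The following is a one-variable form of bit extraction (Bartlett et al., 1998; Vardi et al., 2022).

**Proposition 3.** *Take positive integers $M,V$ and signs $t_0,\dots,t_{M-1}$, and put $J=\lceil\sqrt M\rceil$. There is a program of length at most $5J+\log_2V+4$ whose output on each integer $v_0\in[0,V]$ has sign $t_{v_0\bmod M}$. Its slopes are $1$ or $8$, and its values are bounded by $V+2J+4$. The values stay at least $1/4$ from the thresholds, and the output is at least $1/4$ from zero.*

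*Proof.* Set $b_i=(1+t_i)/2$, and pad with zeros to length $J^2$. Each step below is the identity when its condition fails. Unconditional steps use a distant threshold.

1. For $k=\lfloor\log_2V\rfloor,\dots,0$, subtract $2^kM$ if $v>2^kM-1/2$. This leaves $v_0\bmod M$, which we write as $aJ+j$ with $0\le a,j<J$.

2. Put $\phi_k=\sum_{i<J}b_{kJ+i}8^{-i-1}\in[0,1/7]$. For $k=J-1,\dots,0$, add $\phi_k-kJ-2J$ if $v>kJ-1/2$. Only step $k=a$ acts, since it leaves $v<-1$. Then add $2J$, obtaining $j+\phi_a$.

3. For $k=J-1,\dots,0$, add $2\cdot8^{-k-1}-k-2$ if $v>k-1/2$. Only step $k=j$ acts. Then add $2$. The base-8 digits of $v$ are now the bits $b_{aJ+i}$, with $2$ added at position $i=j$.

4. Repeat these three steps $J$ times: multiply by $8$ if $v>-1/2$; subtract $5$ if $v>7/4$; subtract $1$ if $v>3/4$.

After each multiplication, $v$ is a digit plus a remainder in $[0,3/7]$. Unmarked digits are discarded. The marked digit sends $v$ into $b_{aJ+j}-3+[0,3/7]$, where it stays. Adding $9/4$ gives the required sign. The bounds on values and margins follow from the listed ranges. $\square$

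## D Proof of Theorem 2

We combine three classical ideas. These are restoring a signal through a random graph (von Neumann, 1956; Pippenger, 1985), storing a stack in a real number (Siegelmann and Sontag, 1995), and restarting a failed processor from stable storage (Schlichting and Schneider, 1983).

We prove the bound with $3\varepsilon$ in the exponent, which suffices as $\varepsilon$ is arbitrary. Constants depend only on $p$ and $\varepsilon$, and $K$ is large. The factors $K^{-1/2}$ are absorbed into the weights, and unused units are set to zero.

### D.1 Registers

Put $\Delta=\lceil12/p\rceil$ and $R=\lfloor\varepsilon K/(15\Delta)\rfloor$. Give each $i\in\{1,\dots,R\}$ a list of $\Delta$ indices from the same set, so that every set of at least $pR/4$ indices meets at least $R/2$ lists. Such lists exist, since independent uniform choices fail with probability at most $4^R(1-p/4)^{\Delta R/2}<1$.

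A *register* has $R$ nodes in each layer, with $2\Delta$ units per node. A node's *port* is the sum of its masked outputs, and can be used as an input by the next layer. A register *holds* $w\in[1,2]$ if each node has at most one non-zero unit and all non-zero units equal $w$. Each port is then $0$ or $w$. The register is *empty* if all ports are zero, and *healthy* if at least $pR/4$ are non-zero.

To update a register, node $i$ uses its list to select ports $a_1,\dots,a_\Delta$ of its own register and ports $a_{\Delta+1},\dots,a_{2\Delta}$ of a source register. Its $k$th unit is
$$
\sigma\Big(A_k(a_k)-2\sum_{j<k}a_j\Big).\tag{6}
$$
Here $A_k$ is the identity for $k\le\Delta$, and an affine map $A$ with $A(0)\le0$ for $k>\Delta$. Either half may be omitted. Unless stated otherwise, each register copies itself in every layer using the first half alone.

Suppose that the non-zero ports and their images lie in $[1,2]$. Then only the unit of the first non-zero port is active, and it equals that port's image exactly. Empty inputs always give an empty register. A healthy input activates at least $R/2$ nodes.

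The processor has six registers, called `state`, `snap`, `load`, `temp`, `out` and `flag`. It also has test units $e_1,\dots,e_R,o_1,\dots,o_R$ and one alarm unit. Its width is at most $15\Delta R\le\varepsilon K$.

A layer has a *fault* if either of the following occurs:

- a register has at least $R/2$ active nodes but is not healthy;
- at least $pR/4$ of the $e_i$ are active and all of these are dropped.

By Chernoff's bound, the probability of a fault given all earlier masks is at most
$$
6e^{-pR/16}+\bar p^{\,pR/4}\le e^{-c_1K}\tag{7}
$$
for some $c_1=c_1(p,\varepsilon)>0$.

### D.2 Guarded Moves

Put $\gamma=\Lambda^{-5}$. A *guarded move* is specified by an interval $I=[a,b]\subset[1,2]$, a source, a destination, and an affine map $A$ with $A(0)\le0$. We use it when `snap` holds a value $w$ that is either in $I$ or at distance at least $2\gamma$ from $I$. The source must hold a value in $[1,2]$. If $w\in I$, the image of that value must lie in $[1,2]$, and the destination must be empty or already hold that image.

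First overwrite `temp` with the source. Then repeat the following three layers $K^2$ times, where tildes denote masked outputs.

1. From the ports $a_i$ of `snap`, compute $e_i=\sigma(a_i-a+\gamma)$ and $o_i=\sigma(a_i-b-\gamma)$.
2. Compute the alarm $\sigma\big(1-\gamma^{-1}\sum_i\tilde e_i+2R\gamma^{-2}\sum_i\tilde o_i\big)$.
3. Subtract twice the masked alarm from the input to every unit of `temp`.

Finally update the destination by (6), with source `temp` and map $A$.

Suppose $w\in I$. Whatever the masks, the move delivers the correct image or nothing. Now assume that `snap` and the source are healthy and that no fault occurs. In each round every $o_i$ vanishes and some $\tilde e_i\ge\gamma$. The alarm stays zero, so the destination becomes healthy.

Suppose $w\notin I$. If `snap` is empty or $w<a$, the alarm equals $1$. Otherwise some $o_i\ge\gamma$. If that unit is retained then the alarm is at least $1$, since each $e_i\le2$. So, given the past, each round empties `temp` with probability at least $p^2$. Once empty, it stays empty and delivers nothing.

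We say that a move meeting the conditions above *leaks* if $w\notin I$ but `temp` is not empty after the last round. This has probability at most $(1-p^2)^{K^2}$.

### D.3 Memory Cells

Having fixed $c_1$, put
$$
F=\Big\lceil\frac{\log(1/\bar p)}{c_1}\Big\rceil,\qquad m=\lceil F/\varepsilon\rceil,\qquad g=\Big\lfloor\frac{(1-\varepsilon)K}m\Big\rfloor .
$$
The memory consists of $m$ *cells* of $g$ units each. Let
$$
\delta=\frac1{4K},\qquad\eta=\delta^2,\qquad\mathbb I=[1,1+\delta],\qquad\pi_n(u)=1+\eta nu.
$$
Each unit of a cell computes $1$ plus $\eta$ times the sum of the cell's masked outputs in the previous layer. If the common value was $u$ and $n$ units survived, the new value is $\pi_n(u)$.

For $0\le n\le K$,
$$
\pi_n(\mathbb I)\subset[1+\eta n,\ 1+\eta n+\eta/4]\subset[1,1+\delta/3].
$$
These intervals are disjoint. The new value therefore determines $n$, and also determines $u$ if $n\ge1$. We call the dropping of all $g$ units of a cell in one layer a *wipe*. Wipes are independent and have probability $\bar p^{\,g}$.

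A program value $|v|\le\Lambda$ at step $t$ is stored as the *record*
$$
\langle t,v\rangle=1+\frac\delta8\Big(5+2(t\bmod2)+\frac v{2\Lambda}\Big)\in[1+\delta/2,\ 1+\delta].
$$
In the first layer all cell units compute $\langle0,v_0\rangle$, which is affine in the masked input. The registers start empty.

A cell of *age* $k$ has value $\pi_{n_k}\circ\dots\circ\pi_{n_1}(u)$ for a record $u$. It is *intact* if every $n_i\ge1$, and *lost* otherwise. Inverting the maps one at a time reaches the record of an intact cell in $k$ steps. For a lost cell it reaches the value $1$ in fewer than $k$ steps.

We write to a cell in two layers. In the first, subtract twice the sum of the ports of `out` from the input to each cell unit. In the second, add $\eta$ times the sum of the ports of `out`. If `out` starts empty, neither change has an effect. If it is non-empty and holds $u$, the cell becomes $0$ and then $\pi_n(u)$. Here $n$ is the number of non-zero ports feeding the second layer.

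### D.4 Cycles

The processor works in *cycles* of $\tau=K^7$ layers. In each cycle one cell is *current*, in cyclic order. Cycles are grouped into *phases*, and phase $t$ executes $f_t$.

The processor's state is either empty or a pair consisting of a mode and a payload $u\in\mathbb I$. The $3m$ modes are fetch$(j)$, decode$(j)$ and write$(j)$ for $1\le j\le m$. Fetch modes have payload $1$. A cycle of phase $t$ should apply the following rule, with cell indices taken modulo $m$.

| State | Condition | Next state |
|---|---|---|
| empty | | fetch$(1)$ |
| fetch$(j)$ | cell $j$ is not current | fetch$(j)$ |
| fetch$(j)$ | cell $j$ is current, with value $u$ in the cycle's first layer | decode$(j)$, $u$ |
| decode$(j)$, $u$ | $u\in\pi_n(\mathbb I)$ with $n\ge1$ | decode$(j)$, $\pi_n^{-1}(u)$ |
| decode$(j)$, $u$ | $u=1$ | fetch$(j+1)$ |
| decode$(j)$, $u$ | $u=\langle t-1,v\rangle$ | write$(1)$, $\langle t,f_t(v)\rangle$ |
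| decode$(j)$, $u$ | $u=\langle t,v\rangle$ | write$(1)$, $u$ |
| write$(k)$, $u$ | $k<m$ | write$(k+1)$, $u$ |
| write$(m)$, $u$ | | empty |

In a write mode the cycle should also write $u$ to the current cell.

**Encoding.** Number the modes $s=0,\dots,3m-1$. The register `state` holds
$$
y=1+\frac{2s\delta+u-1}{6m}\in\mathbb I.
$$
Put $\rho=\Lambda^{-2}$. In the first layer of a cycle, one unit in every node of `snap` computes $1$ plus $\rho$ times the sum of the ports of `state`. All nodes get the same value
$$
w=1+\rho ny,
$$
where $n$ is the number of non-zero ports. An empty state gives $w=1$. In the same layer `load` is filled likewise from the masked outputs of the current cell, and `state` and `out` are cleared.

**Cases.** Divide the possible values of $w$ according to $n$, the mode, the row of the table and, in the fourth row, the interval containing the payload. Divide the row that applies $f_t$ into its two branches, keeping only those $v$ with $|v|,|f_t(v)|\le\Lambda$ and $|v-\xi_t|\ge1/\Lambda$. This gives $O(K^2)$ closed intervals, some of them single points.

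The sets $n\mathbb I$ are at least $3/4$ apart. The codes of different modes are at least $\delta/(6m)$ apart, and different payload cases are at least $\delta/(8\Lambda^2)$ apart. Distinct intervals for $w$ are therefore separated by at least $\rho\delta/(48m\Lambda^2)\ge2\gamma$.

On each interval, the code of the next state, if non-empty, is an affine function of the value of `snap`, or of `load` in the third row. In a write mode the payload is also an affine function of `snap`. These maps can be chosen with $A(0)\le0$:

- If the source has only one possible value, use a linear map through the origin.
- Otherwise the factor $1/\rho$ puts the slope in $[2,\Lambda^3]$. Since $A$ takes a point of $[1,2]$ into $[1,2]$, we get $A(0)\le0$.

**Execution.** Perform one guarded move into `state` for each interval with a non-empty next state. Perform one into `out` for each interval in a write mode. Then carry out the two write layers on the current cell. This takes $O(K^4)$ *working* layers, with parameters bounded by $\Lambda^{11}$. The remaining layers of the cycle are *idle*: registers copy themselves and cells age.

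At most one guard is true for each destination. So, if the state falls into one of the cases and no move leaks, the cycle has two properties.

**(S)** The next state is the prescribed one or is empty. A write occurs only if prescribed, and it stores the prescribed record or leaves the cell lost.

**(P)** If the cycle has no fault, the next state is the prescribed one, and any prescribed write stores its record.

Property (P) holds however few ports of `state` survived the previous cycle, because `snap` and `load` start with all their nodes active.

### D.5 Progress

Put $\Gamma=(3\tau)^{m+2}$ and $T=m\Gamma^F=K^{O(1)}$. Each phase lasts $2T$ cycles.

Call the masks *good* if no move leaks, and every stretch of at most $T\tau+1$ consecutive layers has fewer than $F$ faults and fewer than $m-F$ wipes. By (7) and a union bound, the masks fail to be good with probability at most
$$
L\Big[(1-p^2)^{K^2}+(2T\tau)^Fe^{-c_1KF}+(2T\tau m)^{m-F}\bar p^{\,g(m-F)}\Big]\le L\bar p^{\,(1-3\varepsilon)K}.\tag{8}
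$$
Here we used $e^{-c_1F}\le\bar p$ and $g(m-F)\ge(1-2\varepsilon)K-m$. Assume from now on that the masks are good.

A *refresh* is a run of $m$ consecutive fault-free cycles in the modes write$(1),\dots,$ write$(m)$. It overwrites every cell with one record and leaves the processor empty. We count the first layer as a refresh too.

**Claim.** *If (S) and (P) hold during the $T$ cycles from the start of a refresh, then a later refresh ends within those cycles.*

*Proof.* Measure time in cycles from the start of the given refresh. Once that refresh has written a cell, the cell can be lost only through a wipe or a write in a faulty cycle. Each such event affects one cell, and there are fewer than $m$ of them. So some cell is intact whenever it is read between times $m$ and $T$. At any time $s\ge m$, all cells and any payload being decoded have age at most $s\tau$.

Suppose that $m\le s\le T/\Gamma$ and that there is no fault in $(s,\Gamma s]$. By time $3\tau s$ the processor has reached a fetch mode or has just decoded a record.

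An attempt to fetch and decode a cell, begun at a time $s'\ge m$, spends at most $m$ cycles fetching and $(s'+m)\tau+1$ cycles decoding. It therefore ends by time $3\tau s'$. Failed attempts pass through the cells in order, so one of the first $m$ attempts finds a record. The next $m$ cycles form a refresh, which ends by time $\Gamma s$.

There are fewer than $F$ faults. So one of the $F$ intervals $(m\Gamma^i,m\Gamma^{i+1}]$, $0\le i<F$, has none. $\square$

We now show by induction that, at the end of phase $t$, every record in the processor or in an intact cell is $\langle t,v_t\rangle$. This holds initially with $t=0$.

Assume it for $t-1$. Cycle by cycle, (S) shows that the only records in phase $t$ are $\langle t-1,v_{t-1}\rangle$ and $\langle t,v_t\rangle$. Admissibility places both among the cases of section D.4, so (S) and (P) hold throughout the phase.

Apply the claim to the last refresh completed before the phase. Another refresh then ends within the phase's first $T$ cycles. A second application gives a further refresh ending within $2T$ cycles. This last refresh entered write$(1)$ during phase $t$, so it writes $\langle t,v_t\rangle$ to every cell. No old record remains, and none can be created afterwards. This completes the induction.

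### D.6 Read-out and Weights

Append identity steps with threshold $0$ to the program, using as many complete phases as fit before the last hidden layer. Since $L\ge K^{C_0}S$, at least one step is appended if $C_0$ is large enough. Fewer than $2T\tau$ layers are left over, and we make them idle.

In the last phase, add guarded moves that copy the payload into `flag` whenever a decode mode meets a record of the old parity with $v>0$. The register `flag` is never cleared. On good masks, a record of the old parity is decoded at least once in this phase, and its value is $v_S$.

Thus `flag` ends empty if $v_S<0$. If $v_S>0$ it ends healthy, provided no fault occurs from the start of the last phase onwards. By (7), that proviso fails with probability at most $4T\tau e^{-c_1K}$.

The last hidden layer has two groups of $\lfloor K/2\rfloor$ units. Units in the first group equal $1/2$. Units in the second equal $\sigma(1-\text{sum of the ports of }\texttt{flag})$, which always lies in $[0,1]$. Let $r$ be $4/(pK)$ times the masked sum of the first group minus that of the second. Then $|r|\le2/p$ for all inputs and masks.

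With probability $1-e^{-\Omega(K)}$, the number of survivors in each group is within a factor $1\pm\varepsilon/3$ of $pK/2$. In that case $|r-1|\le\varepsilon$ if `flag` is non-empty, and $|r+1|\le\varepsilon$ if it is empty. Together with (8), this proves parts 2 and 3.

It remains to reduce the weights. For positive scales $s_i$, replace $(\mathbf M_i,\mathbf m_i)$ by $(s_i\mathbf M_i/s_{i-1},\,s_i\mathbf m_i)$. By homogeneity of the ReLU, this multiplies layer $i$ by $s_i$ under every mask.

Start each cycle at scale $1$, and divide the scale by $\Lambda^{11}$ in each working layer. Then double it in each idle layer until it returns to $1$. This needs $O(K^6)$ idle layers, which fit within the cycle. Working layers now have parameters bounded by $1$, and idle layers by $8\Delta$. The first layer and the read-out already have bounded parameters. The output is unchanged, which proves part 1. $\square$
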